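\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\DK}{D_{\K}}
\newcommand{\dotp}[2]{\langle #1, #2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Rscal}{R_T^{\rm scal}}
\newcommand{\Rsm}{R_T^{\rm scal,sm}}
\newcommand{\Rgen}{R_T^{\rm gen}}
\newcommand{\cbcr}{\textsc{cbcr}}

\title{Contextual bandits with concave rewards:\\
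a short proof of the reduction to scalar rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In contextual bandits with concave rewards (\cbcr), a learner is judged by a concave function of its
average reward vector. Do, Dohmatob, Pirotta, Lazaric and Usunier proved that its regret against all
stationary policies is controlled by its regret in a bandit problem with scalar rewards. They do so by
analyzing a Frank-Wolfe method on the set of achievable expected rewards. We give a proof in three
short steps that does not use this set. It scores each reward by a tangent plane of the objective,
intercept included, and bounds the sum of the best available scores from both sides. The proof needs
only Taylor's inequality and the Hoeffding-Azuma inequality, and it gives the theorem under the
original assumptions with the deviation term halved. The same steps cover nonsmooth objectives and
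general update directions.
\end{abstract}

\section{Introduction}

A recommender system that balances the satisfaction of its users against the exposure of its items
receives several rewards in each round, and the balance it seeks is often a concave function of their
averages. \citet{agrawal2014} studied bandit problems of this kind without contexts, and
\citet{agrawal2016} added contexts for a finite class of policies. \citet{do2023} removed the
restriction on policies. Their main result (their Theorem~2) says that it is enough to play well in a
\emph{scalar} bandit problem, whose reward is the inner product of the reward vector with the current
gradient of the objective. Their guarantees for linear rewards, regression oracles and fair ranking
all rest on this reduction.

The original proof works in the set $\mathcal S$ of expected reward vectors that policies can achieve.
It shows that $\mathcal S$ is compact, computes its support function, and analyzes the learner as an
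inexact Frank-Wolfe method on $\mathcal S$.

We show that these stages can be bypassed. Adding a constant to all the scalar rewards of a round does
not affect the scalar regret, so we may score a reward vector by the whole \emph{tangent plane} of the
objective. With this normalization, the two halves of the scalar regret can be compared separately with
the two halves of the \cbcr{} regret. The best action scores at least the optimal value on average,
because a tangent plane lies above the objective. The learner's scores add up to little more than $T$
times its final objective value, because they telescope. Section~\ref{sec:reduction} contains the
complete argument.

\textbf{Related work.} The theorem is due to \citet{do2023}, and we know of no earlier proof other than
theirs. Our ingredients are not new. Sums of tangent planes are used in the deterministic Frank-Wolfe
analyses of \citet{freund2016} and \citet{nesterov2018}, and \citet{agrawal2015} compare the best
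option of a round with a fixed solution in conditional expectation. Our contribution is to combine
them into a direct proof of the reduction, with neither the geometry of $\mathcal S$ nor convex
duality. Appendix~\ref{sec:related} gives precise attributions.

\section{Concave rewards in contextual bandits}\label{sec:setting}

\textbf{Notation.} Norms are Euclidean, and $\overline{\A}$ is the convex hull of $\A$. We keep the
notation and the assumptions of \citet{do2023}.

\textbf{Setting.} In round $t$, a context $x_t\in\X$ is drawn from a distribution $P$, independently of
the history $h_t=(x_i,a_i,r_i)_{i<t}$. The learner then picks $a_t\in\A\subseteq\R^K$ and observes a
reward $r_t\in\R^D$ with conditional mean $\mu(x_t)a_t$, where $\mu:\X\to\R^{D\times K}$ is measurable.
A policy is a measurable map $\pi:\X\to\overline{\A}$. Given an objective $f$, the benchmark is
\[
  f^*=\sup_\pi f(s_\pi),\qquad\text{where } s_\pi=\E_{x\sim P}\big[\mu(x)\pi(x)\big].
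\]
We write $\E_t$ for expectation given $h_t$. For a function of $(h_t,x_t)$, this is the integral over
$x_t\sim P$.

\begin{assumption}\label{asmp:basic}
The function $f$ is closed, proper and concave on $\R^D$, and $\A$ is compact. Some compact convex set
$\K\subseteq\R^D$ contains $\mu(x)a$ for all $(x,a)\in\X\times\A$, and almost surely contains every
$r_t$. On an open set containing $\K$, the function $f$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{asmp:smooth}
In addition to Assumption~\ref{asmp:basic}, the gradient $\nabla f$ exists and is $C$-Lipschitz on $\K$.
\end{assumption}

Let $\DK$ be the diameter of $\K$ and let $\tilde C=C\DK^2/2$. Every $s_\pi$ lies in $\K$, since $\K$ is
closed and convex.

\textbf{The learning problem.} Fix any $\hat s_0\in\K$, and let $\hat s_t=\frac1t\sum_{i=1}^t r_i$ and
$g_t=\nabla f(\hat s_{t-1})$ for $t\ge1$. The \cbcr{} regret and the scalar regret are
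\begin{equation}\label{eq:regrets}
  R_T=f^*-f(\hat s_T),\qquad
  \Rscal=\sum_{t=1}^T\Big(\max_{a\in\A}\dotp{g_t}{\mu(x_t)a}-\dotp{g_t}{r_t}\Big).
\end{equation}

\section{A tangent-plane approach for \cbcr}

We prove the reduction for smooth $f$, compare the proof with the original one, and then turn to
nonsmooth $f$.

\subsection{Reduction to scalar rewards}\label{sec:reduction}

The only probabilistic tool is the following classical inequality. Its usual proof is recalled in
Appendix~\ref{sec:technical}.

\begin{lemma}[\citealp{hoeffding1963,azuma1967}]\label{lem:azuma}
Let $V_t$ be a function of $h_{t+1}$ that lies in an interval determined by $h_t$, of length at most
$c$. For every $T\ge1$ and $\delta\in(0,1]$, with probability at least $1-\delta$,
\[
  \sum_{t=1}^T\E_t[V_t]\le\sum_{t=1}^T V_t+c\sqrt{\tfrac T2\ln\tfrac1\delta}.
\]
\end{lemma}

Throughout, we write $\Delta_T=L\DK\sqrt{\frac T2\ln\frac1\delta}$. The main theorem of
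\citet{do2023} is the next statement with the larger term $2\Delta_T=L\DK\sqrt{2T\ln(1/\delta)}$ in
place of $\Delta_T$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asmp:smooth} hold. For every learner, every $T\ge1$ and every $\delta\in(0,1]$,
with probability at least $1-\delta$,
\[
  R_T\le\frac{\Rscal+\Delta_T+\tilde C\ln(eT)}{T}.
\]
\end{theorem}

\begin{proof}
Define the tangent plane at $\hat s_{t-1}$ and the best score of round $t$:\footnote{$V_t$ is
measurable, since the maximum equals the supremum over a countable dense subset of $\A$.}
\[
  \ell_t(y)=f(\hat s_{t-1})+\dotp{g_t}{y-\hat s_{t-1}},\qquad
  V_t=\max_{a\in\A}\ell_t\big(\mu(x_t)a\big).
\]
The intercepts cancel in $V_t-\ell_t(r_t)$, so $\Rscal=\sum_t V_t-\sum_t\ell_t(r_t)$. By concavity and
Taylor's inequality,\footnote{With $z=\hat s_{t-1}$, we have
$\ell_t(y)-f(y)=\int_0^1\dotp{\nabla f(z)-\nabla f(z+u(y-z))}{y-z}\,du\le\int_0^1Cu\norm{y-z}^2\,du$.}
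\begin{equation}\label{eq:tangent}
  f(y)\le\ell_t(y)\le f(y)+\tfrac C2\norm{y-\hat s_{t-1}}^2\qquad\text{for all }y\in\K.
\end{equation}

\textbf{1: The best score.} For any policy $\pi$, the point $\pi(x_t)$ is a convex combination of
actions. As $\ell_t$ is affine and determined by $h_t$,
\begin{equation}\label{eq:best}
  \E_t[V_t]\ge\E_t\big[\ell_t(\mu(x_t)\pi(x_t))\big]=\ell_t(s_\pi)\ge f(s_\pi).
  \qquad\text{Hence }\E_t[V_t]\ge f^*.
\end{equation}

\textbf{2: The learner's score.} We have $r_t=t\hat s_t-(t-1)\hat s_{t-1}$ and
$\norm{\hat s_t-\hat s_{t-1}}=\norm{r_t-\hat s_{t-1}}/t\le\DK/t$. As $\ell_t$ is affine and equals $f$
at $\hat s_{t-1}$, the upper bound in \eqref{eq:tangent} gives
\begin{equation}\label{eq:learner}
  \ell_t(r_t)=t\,\ell_t(\hat s_t)-(t-1)f(\hat s_{t-1})
  \le t f(\hat s_t)-(t-1)f(\hat s_{t-1})+\tilde C/t.
\end{equation}

\textbf{3: Summation.} Since $\norm{g_t}\le L$, the interval $\ell_t(\K)$, which contains $V_t$, has
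length at most $L\DK$. Apply \eqref{eq:best} and Lemma~\ref{lem:azuma}, and then sum
\eqref{eq:learner} using $\sum_{t\le T}1/t\le\ln(eT)$. With probability at least $1-\delta$,
\[
  Tf^*-\Delta_T\;\le\;\sum_{t=1}^T V_t\;=\;\Rscal+\sum_{t=1}^T\ell_t(r_t)
  \;\le\;\Rscal+Tf(\hat s_T)+\tilde C\ln(eT).\qedhere
\]
\end{proof}

\subsection{Comparison with the original proof}\label{sec:comparison}

The proof of \citet{do2023} passes through three lemmas about the set
$\mathcal S=\{s_\pi:\pi\text{ a policy}\}$.

\begin{itemize}
\item Their Lemma~7 shows that $\mathcal S$ is compact, so that maxima over it are attained. It writes
$\mathcal S$ as an Aumann integral and applies Diestel's theorem on weak compactness in $L^1$. We need
no optimal policy or optimal point, because the left side of \eqref{eq:best} does not depend on $\pi$.

\item Their Lemma~13 (Lemma~1 in their main text) identifies the support function of $\mathcal S$ with
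an expected maximum over actions, and uses this identity to center a martingale. The identity requires
a policy that selects a best action in every context, hence a measurable selection. We center $V_t$ at
its own conditional mean, whose value is never needed, and we construct no policy.

\item Their Lemma~14 sets up a Frank-Wolfe recursion for the optimality gap. It splits each step into
a linear maximization over $\mathcal S$, a context error and a bandit error, and carries the errors
through the recursion. In its place we have the single line \eqref{eq:learner}, which involves no
benchmark, context or action.
\end{itemize}

The two proofs share Taylor's inequality, a telescoping sum and one use of the Hoeffding-Azuma
inequality, and ours adds no tool to these. Some concentration argument has to remain, since the
theorem contains a tail bound for coin tosses.

\begin{remark}[The deviation term]
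Take $f(z)=z$, $\K=[0,1]$ and $\A=\{1\}$, and let $r_t=\mu(x_t)=x_t$ be uniform on $\{0,1\}$. Then
$L=\DK=1$ and $\tilde C=\Rscal=0$, and Theorem~\ref{thm:main} is Hoeffding's bound on
$\frac12-\hat s_T$. Suppose that the theorem held with $\kappa L\DK\sqrt{T\ln(1/\delta)}$ in place of
$\Delta_T$. The central limit theorem would give
$\mathbb P\big(N>2\kappa\sqrt{\ln(1/\delta)}\big)\le\delta$ for a standard Gaussian $N$, and letting
$\delta\to0$ forces $\kappa\ge1/\sqrt2$. So the numerical constant in $\Delta_T$ cannot be lowered.
\end{remark}

\subsection{Nonsmooth objectives}\label{sec:nonsmooth}

For nonsmooth $f$, \citet{do2023} take gradients of the Moreau envelopes
\begin{equation}\label{eq:moreau}
  F_\beta(z)=\max_{y\in\R^D}\Big(f(y)-\frac{\norm{y-z}^2}{2\beta}\Big)
  \qquad\text{along the sequence }\beta_t=\frac{\beta_0}{\sqrt{t+1}},\quad\beta_0>0.
\end{equation}
Let $\Rsm$ be the scalar regret \eqref{eq:regrets} with $g_t=\nabla F_{\beta_{t-1}}(\hat s_{t-1})$.
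Since $F_\beta\ge f$, the tangent planes of an envelope still lie above $f$, and only Step~2 has to be
adjusted.

\begin{theorem}\label{thm:moreau}
Let Assumption~\ref{asmp:basic} hold. For every learner, every $T\ge1$ and every $\delta\in(0,1]$, with
probability at least $1-\delta$,
\[
  R_T\le\frac{\Rsm+\Delta_T}{T}+\frac{\DK^2/\beta_0+L^2\beta_0}{\sqrt T}.
\]
\end{theorem}

This implies Theorem~3 of \citet{do2023}, which has $2\Delta_T$ and $3L^2\beta_0$ in place of
$\Delta_T$ and $L^2\beta_0$. We prove it in Appendix~\ref{sec:smoothing}.

\section{Conclusion}

The reduction from \cbcr{} to scalar rewards follows from two inequalities about tangent planes and
one concentration bound. The scalar problem is unchanged, so the bounds on scalar regret that
\citet{do2023} prove for their algorithms can be inserted into Theorems~\ref{thm:main}
and~\ref{thm:moreau} as before. We have not tried to simplify those bounds, nor to determine the best
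possible curvature term.

\appendix

\section{Related work}\label{sec:related}

The use of a maximized tangent plane as an upper bound on the optimum goes back to \citet{frank1956}.
\citet[proof of Theorem~2.1 and Bound~3.2]{freund2016} sum these bounds along the Frank-Wolfe iterates,
and obtain the term $\tilde C\ln(eT)/T$ for simple averaging. Inequality \eqref{eq:learner} is their
one-step estimate, with an arbitrary point of $\K$ in place of the solution of the linear subproblem.
\citet{nesterov2018} also argues with accumulated linear models. The recursion used by \citet{do2023}
follows \citet{berthet2017}, who treat bandits without contexts.

A second line of work linearizes the objective by Fenchel duality. \citet{agrawal2015} study online
problems in which the available vectors are seen before choosing. In their analysis of the feasibility
problem, they compare the best vector of each round with that of a fixed solution under an affine
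score, and take conditional expectations. Step~1 is this argument with a policy as the fixed solution.
\citet{abernethy2017} show that Frank-Wolfe arises when the dual variable follows the leader, and
\citet{zahavy2021} use their framework to reduce convex Markov decision processes to standard ones. In
that language, the sum of \eqref{eq:learner} bounds the regret of the dual player. The usual route to a
logarithmic bound on that regret goes through the conjugate of $f$, the duality between smoothness and
strong convexity, and a regret theorem for strongly convex losses. Step~2 needs none of these. More
recently, \citet{yang2026} charge the one-step gains of a greedy allocation rule to dual prices, for
generalized-mean welfare with observed values.

\section{General updates and varying objectives}\label{sec:general}

The appendix of \citet{do2023} extends the reduction in two ways, and the same three steps cover both.
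First, gradients may be evaluated at $z_t=\frac1t\sum_{i\le t}\rho_i$, where $\rho_t\in\K$ is any
function of $h_{t+1}$ and $z_0\in\K$ is fixed. Second, they may come from a sequence of concave
functions $f_0,f_1,\dots$, where $f_t$ is differentiable on $\K$ and its gradient there is
$C_t$-Lipschitz and of norm at most $L$. In this setting, let $g_t=\nabla f_{t-1}(z_{t-1})$ and
\[
  \Rgen=\sum_{t=1}^T\Big(\max_{a\in\A}\dotp{g_t}{\mu(x_t)a}-\dotp{g_t}{\rho_t}\Big)
        +LT\norm{z_T-\hat s_T}.
\]

\begin{proposition}\label{prop:general}
Let Assumption~\ref{asmp:basic} hold, and fix $T\ge1$ and $\delta\in(0,1]$. Suppose that on $\K$ we have
$f_t\ge f$ for $0\le t<T$, $f_{t-1}-f_t\le\eta_t$ for $1\le t<T$, and $f_{T-1}-f\le\eta_T$. Then, with
probability at least $1-\delta$,
\[
  TR_T\le\Rgen+\Delta_T+\sum_{t=1}^T\Big(\frac{C_{t-1}\DK^2}{2t}+t\eta_t\Big).
\]
\end{proposition}

\begin{proof}
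Let $\ell_t$ be the tangent plane of $f_{t-1}$ at $z_{t-1}$, and let
$V_t=\max_{a\in\A}\ell_t(\mu(x_t)a)$. The plane $\ell_t$ is determined by $h_t$, has slope at most $L$,
and satisfies $\ell_t\ge f_{t-1}\ge f$ on $\K$. So \eqref{eq:best} and Lemma~\ref{lem:azuma} again give
$Tf^*-\Delta_T\le\sum_tV_t$ with probability at least $1-\delta$.

The function $f_T$ does not appear in the statement, so we may redefine it to be $f$. Applying
\eqref{eq:learner} to $f_{t-1}$, and then using $f_{t-1}(z_t)\le f_t(z_t)+\eta_t$, we get
\[
  \ell_t(\rho_t)\le tf_t(z_t)-(t-1)f_{t-1}(z_{t-1})+\frac{C_{t-1}\DK^2}{2t}+t\eta_t .
\]
The first two terms telescope to $Tf(z_T)\le Tf(\hat s_T)+LT\norm{z_T-\hat s_T}$. The claim follows
because $\sum_tV_t=\Rgen-LT\norm{z_T-\hat s_T}+\sum_t\ell_t(\rho_t)$.
\end{proof}

Under Assumption~\ref{asmp:smooth}, the choice $f_t=f$ and $\eta_t=0$ gives Theorem~\ref{thm:main} with
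$\Rgen$ in place of $\Rscal$. This implies Theorem~11 of \citet{do2023}.

\section{Smoothing of nonsmooth objectives}\label{sec:smoothing}

In both results of this section $C_t=\sqrt{t+1}/\beta_0$. Since $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, the
curvature terms of Proposition~\ref{prop:general} then satisfy
\begin{equation}\label{eq:curv}
  \sum_{t=1}^T\frac{C_{t-1}\DK^2}{2t}\le\frac{\DK^2}{\beta_0}\sqrt T.
\end{equation}

\subsection{The Moreau envelope}

We use the following standard facts \citep[Chapter~12]{bauschke2017}. If $f$ is closed, proper and
concave and $\beta>0$, the maximum in \eqref{eq:moreau} is attained at a unique point $p$. The function
$F_\beta$ is concave and differentiable on $\R^D$, and its gradient $\nabla F_\beta(z)=(p-z)/\beta$ is
$1/\beta$-Lipschitz. Taking $y=z$ shows that $F_\beta\ge f$. We set $F_0=f$.

The next estimates are familiar for globally Lipschitz $f$. We prove them because
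Assumption~\ref{asmp:basic} makes $f$ Lipschitz only near $\K$.

\begin{lemma}\label{lem:moreau}
Under Assumption~\ref{asmp:basic}, for all $z\in\K$ and $0\le\beta'<\beta$,
\[
  \norm{\nabla F_\beta(z)}\le L\qquad\text{and}\qquad
  F_\beta(z)-F_{\beta'}(z)\le\tfrac12L^2(\beta-\beta').
\]
\end{lemma}

\begin{proof}
Let $p$ attain $F_\beta(z)$, let $d=\norm{p-z}$, and let $y_\theta=z+\theta(p-z)$ for $\theta\in[0,1]$.
By concavity,
\begin{equation}\label{eq:segment}
  f(y_\theta)\ge(1-\theta)f(z)+\theta f(p).
\end{equation}
For small $\theta>0$ we have $f(y_\theta)\le f(z)+L\theta d$, so $f(p)-f(z)\le Ld$. By
\eqref{eq:segment} and the optimality of $p$, the function
$\theta\mapsto(1-\theta)f(z)+\theta f(p)-\theta^2d^2/(2\beta)$ is maximized on $[0,1]$ at $\theta=1$.
Its derivative there is nonnegative, so $d^2/\beta\le f(p)-f(z)\le Ld$. This gives $d/\beta\le L$,
which is the first claim.

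Next, $F_\beta(z)-f(z)\le Ld-d^2/(2\beta)\le L^2\beta/2$, which is the second claim for $\beta'=0$. For
$\beta'>0$, take $\theta=\beta'/\beta$ and use $y_\theta$ in the definition of $F_{\beta'}(z)$. By
\eqref{eq:segment}, $F_{\beta'}(z)\ge(1-\theta)f(z)+\theta F_\beta(z)$. Therefore
$F_\beta(z)-F_{\beta'}(z)\le(1-\theta)\big(F_\beta(z)-f(z)\big)\le L^2(\beta-\beta')/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moreau}]
Take $z_0=\hat s_0$, $\rho_t=r_t$ and $f_t=F_{\beta_t}$, so that $\Rgen=\Rsm$. By
Lemma~\ref{lem:moreau}, Proposition~\ref{prop:general} applies with
$\eta_t=L^2(\beta_{t-1}-\beta_t)/2$ for $t<T$ and $\eta_T=L^2\beta_{T-1}/2$. Summation by parts gives
\[
  \sum_{t=1}^Tt\eta_t=\frac{L^2}{2}\sum_{t=1}^T\beta_{t-1}\le L^2\beta_0\sqrt T,
\]
and \eqref{eq:curv} bounds the remaining sum.
\end{proof}

\subsection{Other approximations}

Approximations that do not lie above $f$ can be raised by constants, which leaves their gradients
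unchanged. This yields Theorem~12 of \citet{do2023}, again with the deviation term halved.

\begin{corollary}
In the setting of Appendix~\ref{sec:general}, let Assumption~\ref{asmp:basic} hold and let
$C_t=\sqrt{t+1}/\beta_0$. Suppose that $|f_t-f_{t-1}|\le M_1t^{-3/2}$ and $|f_t-f|\le M_2t^{-1/2}$ on
$\K$ for all $t\ge1$. For every $T\ge1$ and $\delta\in(0,1]$, with probability at least $1-\delta$,
\[
  R_T\le\frac{\Rgen+\Delta_T}{T}+\frac{\DK^2/\beta_0+4M_1+2M_2}{\sqrt T}.
\]
\end{corollary}

\begin{proof}
For $0\le t<T$, let $c_t=M_2T^{-1/2}+M_1\sum_{k=t+1}^Tk^{-3/2}$. The triangle inequality gives
$|f_t-f|\le c_t$ on $\K$. So Proposition~\ref{prop:general} applies to the functions $f_t+c_t$, with
$\eta_t=2M_1t^{-3/2}$ for $t<T$ and $\eta_T=2c_{T-1}=2M_1T^{-3/2}+2M_2T^{-1/2}$. Then
$\sum_tt\eta_t\le(4M_1+2M_2)\sqrt T$, and \eqref{eq:curv} bounds the remaining sum.
\end{proof}

\section{Proof of the concentration lemma}\label{sec:technical}

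\begin{proof}[Proof of Lemma~\ref{lem:azuma}]
The cases $c=0$ and $\delta=1$ are trivial. Otherwise, let $Y_t=\E_t[V_t]-V_t$ and
$\psi(\lambda)=\ln\E_t[e^{\lambda Y_t}]$, so that $\psi(0)=\psi'(0)=0$. The number $\psi''(\lambda)$ is
the variance of $Y_t$ under its conditional law reweighted in proportion to $e^{\lambda Y_t}$. That law
is supported on an interval of length at most $c$, so $\psi''\le c^2/4$ and
$\psi(\lambda)\le\lambda^2c^2/8$. Conditioning on $h_T,\dots,h_1$ in turn gives
$\E\big[e^{\lambda\sum_tY_t}\big]\le e^{T\lambda^2c^2/8}$. For $u>0$, Markov's inequality with
$\lambda=4u/(Tc^2)$ now yields $\mathbb P\big(\sum_tY_t>u\big)\le e^{-2u^2/(Tc^2)}$. Take
$u=c\sqrt{\frac T2\ln\frac1\delta}$.
\end{proof}

\end{document}
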